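\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\arctanh}{arctanh}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LL}{\mathbb{L}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\GHSW}{\mathrm{GHSW}}
\newcommand{\HHSW}{\mathrm{HHSW}}
\newcommand{\HSW}{\mathrm{HSW}}

\title{Hyperbolic Sliced-Wasserstein via a Single Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Probability measures on hyperbolic space can be compared cheaply by slicing them with geodesic or horospherical projections. Bonet, Chapel, Drumetz and Courty showed that these projections have closed forms, and that they define finite pseudo-distances whose values are the same in the Lorentz model and in the Poincar\'e ball. We give a one-page proof of all these statements. Along a geodesic, twice the hyperbolic cosine of the distance to a fixed point is $ae^t+be^{-t}$, with the same coefficients in both models. The Busemann function is then $\log a$ and the geodesic coordinate is $\frac12\log(b/a)$, so the geodesic case reduces to the horospherical one. By a separate short argument, we also show that both discrepancies are distances, which these authors left open.
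\end{abstract}

\section{Introduction}

Data organized in hierarchies are often represented in hyperbolic space, usually in the Poincar\'e ball \citep{nickel2017} or in the Lorentz model \citep{nickel2018}. Learning methods for such data need a substitute for linear projections. Busemann functions have played this role in dimensionality reduction \citep{chami2021} and in classification \citep{ghadimi2021}.

The same need arises in Optimal Transport (OT), where the sliced-Wasserstein distance \citep{rabin2011} replaces one expensive transport problem by an average of problems on the line. \citet{bonet2023} introduced two hyperbolic versions, a geodesic one (GHSW) and a horospherical one (HHSW). Their main result is spread over several propositions, which we collect in Theorem~\ref{thm:main}: the two discrepancies are computable from closed-form coordinates, independent of the model, and finite pseudo-distances. Their proof treats each projection in each model separately, and then reconciles the results.

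The closest later work is that of \citet{bonet2025}, who extend the construction to Cartan-Hadamard manifolds. It contains the simplest earlier treatment that we know. General geometric arguments replace part of the algebra there, but the two projections remain separate and the closed forms are still computed model by model. In that generality, the discrepancies are recorded as pseudo-distances, and as distances for pullback Euclidean metrics \citep[Proposition 3.2]{nguyen2025}.

\textbf{Contributions.} We derive Theorem~\ref{thm:main}, for every dimension and every $p\ge1$, from one identity. It shows that the geodesic coordinate is half the difference of two Busemann functions. Beyond the definition of the two models, the proof needs only the quantile formula on $\R$ and basic integration theory. We add two complements, which the main proof does not use: GHSW and HHSW separate measures, and their known sample complexity has a direct proof.

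\section{Background}

This section fixes the notation for transport distances and for the two models.

\subsection{Optimal Transport}

For a Riemannian manifold $(M,d_M)$ with origin $o$, let $M_p(\mu)=\int d_M(x,o)^p\dd\mu(x)$, and let $\PP_p(M)$ be the set of Borel probability measures with $M_p(\mu)<\infty$. The cost $W_p^p(\mu,\nu)$ is the infimum of $\int d_M^p\dd\pi$ over the couplings $\pi$ of $\mu$ and $\nu$. For $p\ge1$ and $\mu,\nu\in\PP_p(\R)$, it is given by the quantile functions \citep[Remark 2.30]{peyre2019}:
\begin{equation}\label{eq:quantile}
W_p^p(\mu,\nu)=\int_0^1|F_\mu^{-1}(u)-F_\nu^{-1}(u)|^p\dd u.
\end{equation}
Throughout, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are Euclidean, $\theta\in S^{d-1}$ is a direction, and $\lambda$ is the uniform probability measure on $S^{d-1}$.

\subsection{Hyperbolic Spaces}

\textbf{Lorentz model.} Let $\LL^d=\{x=(x_0,\bar x)\in\R\times\R^d:\ x_0=\sqrt{1+\|\bar x\|^2}\}$, with origin $o=(1,0)$. The distance, and the geodesic leaving $o$ in the direction $v=(0,\theta)$, are given by
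\[
\cosh d_\LL(x,z)=x_0z_0-\ip{\bar x}{\bar z},\qquad \gamma_\theta(t)=(\cosh t,\ \theta\sinh t).
\]

\textbf{Poincar\'e ball.} Let $\BB^d=\{y\in\R^d:\|y\|<1\}$, with origin $o=0$. Here the direction is $v=\theta$, and
\[
\cosh d_\BB(y,z)=1+\frac{2\|y-z\|^2}{(1-\|y\|^2)(1-\|z\|^2)},\qquad \gamma_\theta(t)=\theta\tanh(t/2).
\]
The usual identification $\Phi:\BB^d\to\LL^d$ is $\Phi(y)=(1+\|y\|^2,\,2y)/(1-\|y\|^2)$.

\section{Hyperbolic Sliced-Wasserstein Distances}

We recall the construction, state the theorem, and then give the identity behind it. The proof is in Appendix~\ref{app:proofs}, and the complements are proved in Appendix~\ref{app:properties}.

\subsection{Projections and Discrepancies}

Let $M$ be either model. The geodesic coordinate and the Busemann function of $x\in M$ are
\begin{equation}\label{eq:def}
P^\theta(x)=\argmin_{t\in\R}\ d_M\big(x,\gamma_\theta(t)\big),\qquad
B^\theta(x)=\lim_{t\to\infty}\Big(d_M\big(x,\gamma_\theta(t)\big)-t\Big).
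\end{equation}
The geodesic projection of $x$ is its nearest point on $\mathcal G^\theta=\gamma_\theta(\R)$. Its horospherical projection is the point of $\mathcal G^\theta$ with the same value of $B^\theta$. A point $z\in\mathcal G^\theta$ has coordinate $t^\theta(z)=\sign(\ip{z}{v})\,d_M(z,o)$. For $T\in\{P,B\}$ and $\mu,\nu\in\PP_p(M)$, set
\begin{equation}\label{eq:hsw}
\HSW_p^p(\mu,\nu)=\int_{S^{d-1}}W_p^p(T^\theta_\#\mu,T^\theta_\#\nu)\dd\lambda(\theta),
\end{equation}
where $\#$ denotes the image measure. This is $\GHSW$ when $T=P$ and $\HHSW$ when $T=B$. Every statement about $\HSW$ applies to both.

\begin{theorem}[{\citealp[Propositions 3.1--3.4, B.1 and B.2]{bonet2023}}]\label{thm:main}
Let $d\ge1$ and $p\ge1$.
\begin{enumerate}
\item \emph{Closed forms.} For $x\in\LL^d$ and $y\in\BB^d$,
\begin{align*}
P^\theta(x)&=\arctanh\frac{\ip{\bar x}{\theta}}{x_0}, &
B^\theta(x)&=\log\big(x_0-\ip{\bar x}{\theta}\big),\\
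P^\theta(y)&=\arctanh\frac{2\ip{y}{\theta}}{1+\|y\|^2}=2\arctanh s(y), &
B^\theta(y)&=\log\frac{\|\theta-y\|^2}{1-\|y\|^2},
\end{align*}
where $s(y)=\big(1+\|y\|^2-\sqrt{(1+\|y\|^2)^2-4\ip{y}{\theta}^2}\big)/(2\ip{y}{\theta})$, with $s(y)=0$ if $\ip{y}{\theta}=0$.
\item \emph{Transport on geodesics.} If $\mu,\nu\in\PP_p(\mathcal G^\theta)$, then $W_p(\mu,\nu)=W_p(t^\theta_\#\mu,t^\theta_\#\nu)$. The two projections of $x$ have coordinates $P^\theta(x)$ and $-B^\theta(x)$.
\item \emph{Independence of the model.} For all $\mu,\nu\in\PP_p(\BB^d)$,
\[
\HSW_p(\mu,\nu)=\HSW_p(\Phi_\#\mu,\Phi_\#\nu).
\]
\item \emph{Pseudo-distance.} $\HSW_p$ is a finite pseudo-distance on $\PP_p(M)$.
\end{enumerate}
\end{theorem}

\subsection{Distance to a Geodesic}

Both definitions in \eqref{eq:def} depend only on the function $t\mapsto d_M(x,\gamma_\theta(t))$, so we compute this function. For $x\in\LL^d$, let
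\[
a_\theta(x)=x_0-\ip{\bar x}{\theta},
\]
which is positive because $x_0>\|\bar x\|$.

\begin{proposition}[Distance along a geodesic]\label{prop:key}
Let $y\in\BB^d$ and $x=\Phi(y)$. For all $\theta\in S^{d-1}$ and $t\in\R$,
\begin{equation}\label{eq:key}
2\cosh d_\BB\big(y,\gamma_\theta(t)\big)=2\cosh d_\LL\big(x,\gamma_\theta(t)\big)=a_\theta(x)\,e^t+a_{-\theta}(x)\,e^{-t}.
\end{equation}
Consequently, the limit and the unique minimizer in \eqref{eq:def} exist, and
\begin{equation}\label{eq:half}
B^\theta(y)=B^\theta(x)=\log a_\theta(x),\qquad
P^\theta(y)=P^\theta(x)=\tfrac12\big(B^{-\theta}(x)-B^\theta(x)\big).
\end{equation}
\end{proposition}

Identity \eqref{eq:key} is the hyperbolic law of cosines written with exponentials, and Busemann functions are classical parameters along geodesics, as in Hopf's coordinates for the geodesic flow. We claim no novelty for these geometric facts, only for their use in proving Theorem~\ref{thm:main}.

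\textbf{Comparison with earlier proofs.} For the closed forms, \citet{bonet2023} solve two critical point equations, one of them with a case analysis to select a root, and carry out two asymptotic expansions, one of them due to \citet{ghadimi2021}. All four results are read off from \eqref{eq:key}. For item 3, they compute the projected points, show that these commute with $\Phi$ (their Lemma A.3), determine the signs of the coordinates (their Lemma A.4), and lift couplings through the projections. None of these steps is needed here, because the measures on $\R$ are equal.

\citet{bonet2025} already explain item 3 by invariance under isometries, and this idea is theirs.\footnote{The account in this paragraph of their arguments for invariance and for the Lipschitz bound is given from memory.} They prove that each projection commutes with an isometry and transport the directions by its differential. To control $P^\theta$, they use the theorem that projections on closed convex sets are nonexpansive in nonpositive curvature. Here item 3 comes with the closed forms at no further cost, and \eqref{eq:half} reduces the Lipschitz bound to the triangle inequality. Their arguments cover more manifolds, whereas \eqref{eq:key} uses constant curvature.

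\subsection{Properties}

The Radon transform $R\sigma$ of a finite signed measure $\sigma$ on $M$ is the measure on $\R\times S^{d-1}$ defined by
\[
\int g\dd(R\sigma)=\int_M\int_{S^{d-1}}g\big(T^\theta(x),\theta\big)\dd\lambda(\theta)\dd\sigma(x)
\]
for bounded continuous $g$. By Fubini's theorem, its disintegration over $\lambda$ is $(T^\theta_\#\sigma)_\theta$, so \eqref{eq:hsw} compares the slices of $R\mu$ and $R\nu$. The level sets of $B^\theta$ are the horospheres. By item 1, those of $P^\theta$ are the sections of $\LL^d$ by the linear hyperplanes $\ip{\bar x}{\theta}=x_0\tanh t$, which are totally geodesic. This recovers the Radon interpretation of \citet{bonet2023}. The next result answers the question of their Section 3.4.

\begin{proposition}[Distance]\label{prop:distance}
For $T=P$ and for $T=B$, the transform $R$ is injective on finite signed Borel measures. Hence $\GHSW_p$ and $\HHSW_p$ are distances on $\PP_p(M)$.
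\end{proposition}

Injectivity on suitable functions is classical \citep{helgason2005}, and our proof for measures borrows two known ideas. The Klein model turns geodesic projections into linear ones \citep[Lemma 3]{balogh2018}, and horospheres are conveniently studied in the half-space model \citep{helgason2010}. No hyperbolic inversion theorem is used.

\begin{proposition}[{Sample complexity; \citealp[Proposition B.6]{bonet2023}}]\label{prop:sample}
Let $1\le p<q$ and $\mu,\nu\in\PP_q(M)$. Let $\hat\mu_n$ and $\hat\nu_n$ be the empirical measures of $n$ independent samples from each. There is a constant $C_{p,q}$, depending only on $p$ and $q$, such that
\[
\mathbb E\big|\HSW_p(\hat\mu_n,\hat\nu_n)-\HSW_p(\mu,\nu)\big|\le (C_{p,q}\,r_n)^{1/p}\big(M_q(\mu)^{1/q}+M_q(\nu)^{1/q}\big),
\]
where $r_n=n^{-1/2}$ if $q>2p$, $r_n=n^{-1/2}\log(1+n)$ if $q=2p$, and $r_n=n^{-(q-p)/q}$ if $q<2p$.
\end{proposition}

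We write $\log(1+n)$ in place of $\log n$ so that the bound also holds for $n=1$.

\section{Conclusion and Discussion}

The two hyperbolic slices of a point are determined by the two coefficients in \eqref{eq:key}, and these do not depend on the model. This gives the closed forms, the equality between models and finiteness together. It also gives a formula for the geodesic coordinate in the ball with no square root and no special case. Our proof that the discrepancies are distances is qualitative, and we do not address lower bounds on $\HSW_p$ in terms of $W_p$.

\newpage
\appendix

\section{Proofs}\label{app:proofs}

\subsection{Proof of Proposition \ref{prop:key}}

Let $r=\tanh(t/2)$, so that $\cosh t=\frac{1+r^2}{1-r^2}$ and $\sinh t=\frac{2r}{1-r^2}$. Expanding $\|y-r\theta\|^2$ gives
\[
\cosh d_\BB(y,r\theta)=\frac{(1+\|y\|^2)(1+r^2)-4r\ip{y}{\theta}}{(1-\|y\|^2)(1-r^2)}=x_0\cosh t-\ip{\bar x}{\theta}\sinh t.
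\]
The right-hand side is $\cosh d_\LL(x,\gamma_\theta(t))$, and collecting $e^t$ and $e^{-t}$ gives \eqref{eq:key}.

Let $D(t)\ge0$ be the common distance, and write $a_{\pm\theta}=a_{\pm\theta}(x)$. Dividing \eqref{eq:key} by $e^t$, we get
\[
e^{D(t)-t}=a_\theta+a_{-\theta}e^{-2t}-e^{-D(t)-t}\xrightarrow[t\to\infty]{}a_\theta,
\]
so $B^\theta=\log a_\theta$. The positive terms $a_\theta e^t$ and $a_{-\theta}e^{-t}$ have a constant product. Their sum, and hence $D(t)$, is therefore minimal exactly when they are equal, that is, at $t=\frac12\log(a_{-\theta}/a_\theta)$. This proves \eqref{eq:half}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

\begin{enumerate}
\item \textbf{Closed forms.} By \eqref{eq:half}, $B^\theta(x)=\log a_\theta(x)$ and
\[
\tanh P^\theta(x)=\frac{a_{-\theta}-a_\theta}{a_{-\theta}+a_\theta}=\frac{\ip{\bar x}{\theta}}{x_0}.
\]
Substituting $x=\Phi(y)$ gives the formulas in the ball. The form involving $s(y)$ is the half-angle formula $\tanh(P^\theta/2)=(1-\sqrt{1-k^2})/k$, valid for $k=\tanh P^\theta\ne0$.

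\item \textbf{Transport on geodesics.} In $\LL^d$ we have $a_{\pm\theta}(\gamma_\theta(u))=e^{\mp u}$, and $\Phi$ sends the point $\gamma_\theta(u)$ of the ball to this point. So in both models, \eqref{eq:key} and \eqref{eq:half} give
\[
d_M\big(\gamma_\theta(u),\gamma_\theta(t)\big)=|t-u|,\qquad B^\theta\big(\gamma_\theta(u)\big)=-u.
\]
As $\ip{\gamma_\theta(u)}{v}$ has the sign of $u$, the map $t^\theta$ is the inverse of the isometry $\gamma_\theta:\R\to\mathcal G^\theta$. It thus induces a bijection of couplings which preserves their cost. The two projections of $x$ are $\gamma_\theta(P^\theta(x))$ and $\gamma_\theta(-B^\theta(x))$.

\item \textbf{Independence of the model.} By \eqref{eq:key} at $t=0$, the map $\Phi$ preserves moments. By \eqref{eq:half}, $T^\theta_\#(\Phi_\#\mu)=T^\theta_\#\mu$, and likewise for $\nu$. The integrands in \eqref{eq:hsw} are therefore identical.

\item \textbf{Pseudo-distance.} The function $B^\theta$ is a limit of $1$-Lipschitz functions, so it is $1$-Lipschitz, and so is $P^\theta=\frac12(B^{-\theta}-B^\theta)$. Both vanish at $o$, whence
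\begin{equation}\label{eq:growth}
|T^\theta(x)|\le d_M(x,o).
\end{equation}
We finish with the usual embedding by quantiles \citep[cf.][]{kolouri2016}. Let $Q_\mu(\theta,\cdot)$ be the quantile function of $T^\theta_\#\mu$. It is jointly measurable, since $Q_\mu(\theta,u)\le t$ is equivalent to $u\le\mu(T^\theta\le t)$ and $T^\theta(x)$ is continuous in $(\theta,x)$. In $L^p(S^{d-1}\times(0,1))$, \eqref{eq:growth} and \eqref{eq:quantile} give
\[
\|Q_\mu\|_{L^p}^p=\iint|T^\theta|^p\dd\mu\dd\lambda\le M_p(\mu)<\infty,\qquad
\HSW_p(\mu,\nu)=\|Q_\mu-Q_\nu\|_{L^p}.
\]
Hence $\HSW_p$ is a finite pseudo-distance. \qed
\end{enumerate}

\section{Properties}\label{app:properties}

\subsection{Proof of Proposition \ref{prop:distance}}

If $\HSW_p(\mu,\nu)=0$, then $T^\theta_\#\mu=T^\theta_\#\nu$ for almost every $\theta$, so $R(\mu-\nu)=0$. It therefore suffices to prove injectivity, and by \eqref{eq:half} we may work on $\LL^d$.

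Suppose that $R\sigma=0$, and let $f:\R\to\mathbb C$ be bounded and continuous. The function $\theta\mapsto\int f(T^\theta)\dd\sigma$ is continuous by dominated convergence, and it is orthogonal in $L^2(\lambda)$ to every continuous function. Hence
\begin{equation}\label{eq:vanish}
\int f\big(T^\theta(x)\big)\dd\sigma(x)=0\qquad\text{for every }\theta\in S^{d-1}.
\end{equation}
In both cases below, we use that a finite signed measure on $\R^d$ with zero Fourier transform is zero.

\paragraph{GHSW.} The map $K(x)=\bar x/x_0$ is a homeomorphism from $\LL^d$ onto the open unit ball, and $\tanh P^\theta(x)=\ip{K(x)}{\theta}$. With $f(t)=e^{ir\tanh t}$ and $r\ge0$, equation \eqref{eq:vanish} says that the Fourier transform of $K_\#\sigma$ vanishes at $r\theta$. Thus $K_\#\sigma=0$, and $\sigma=0$.

\paragraph{HHSW.} Let $m=d-1$ and write $x=(x_0,x',x_d)$ with $x'\in\R^m$. Define the half-space coordinates $h=1/(x_0-x_d)$ and $w=hx'$. The equation of $\LL^d$ becomes $x_0+x_d=h+\|w\|^2/h$, so $x\mapsto(w,h)$ is a homeomorphism onto $\R^m\times(0,\infty)$. We view $\sigma$ as a measure on this set.

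For $\xi\in\R^m$, take the unit vector $\theta=(2\xi,\|\xi\|^2-1)/(1+\|\xi\|^2)$. Then
\[
(1+\|\xi\|^2)\,e^{B^\theta(x)}=(x_0+x_d)-2\ip{\xi}{x'}+\|\xi\|^2(x_0-x_d)=h+\frac{\|w-\xi\|^2}{h}.
\]
For $s>0$, equation \eqref{eq:vanish} with $f(t)=\exp(-s(1+\|\xi\|^2)e^t)$ thus gives
\[
\int e^{-sh}\,e^{-s\|w-\xi\|^2/h}\dd\sigma(w,h)=0.
\]
Multiply by $e^{i\ip{k}{\xi}}$, where $k\in\R^m$, and integrate over $\xi$ (this step is void if $m=0$). The Gaussian integral equals $(\pi h/s)^{m/2}e^{i\ip{k}{w}-h\|k\|^2/(4s)}$, and Fubini's theorem applies because $h^{m/2}e^{-sh}$ is bounded. Therefore
\[
G_k(z)=\int h^{m/2}e^{i\ip{k}{w}-zh}\dd\sigma(w,h)
\]
vanishes at $z=s+\|k\|^2/(4s)$ for every $s>0$, and so on the interval $(\|k\|,\infty)$.

The function $G_k$ is holomorphic on $\operatorname{Re}z>0$, since its integrand is uniformly bounded on each half-plane $\operatorname{Re}z\ge\varepsilon>0$. By the identity theorem, $G_k=0$. The values $G_k(1-i\tau)$, for $(k,\tau)\in\R^d$, form the Fourier transform of the finite measure $h^{m/2}e^{-h}\sigma$. This measure is thus zero, and since the weight is positive, $\sigma=0$. \qed

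\subsection{Proof of Proposition \ref{prop:sample}}

We reduce to the line as in \citet{nadjahi2020}. \citet{bonet2023} then invoke the bound of \citet{fournier2015}. We prove the case needed by the classical argument with distribution functions \citep[see][]{bobkov2019}.

By the triangle and Jensen inequalities, the expectation to be bounded is at most
\[
\big(\mathbb E\,\HSW_p^p(\hat\mu_n,\mu)\big)^{1/p}+\big(\mathbb E\,\HSW_p^p(\hat\nu_n,\nu)\big)^{1/p}.
\]
By \eqref{eq:growth}, each $\eta=T^\theta_\#\mu$ satisfies $M_q(\eta)\le M_q(\mu)$, and $T^\theta_\#\hat\mu_n$ is an empirical measure of $\eta$. By Tonelli's theorem, it is enough to show that $\mathbb E\,W_p^p(\hat\eta_n,\eta)\le C_{p,q}M_q(\eta)^{p/q}r_n$ for $\eta\in\PP_q(\R)$. The case $M_q(\eta)=0$ is trivial, and otherwise we rescale so that $M_q(\eta)=1$.

Let $\psi(t)=\sign(t)|t|^p$. For real $a$ and $b$,
\[
|a-b|^p\le2^{p-1}|\psi(a)-\psi(b)|=p2^{p-1}\int_\R|t|^{p-1}\,|\mathbf 1_{a\le t}-\mathbf 1_{b\le t}|\dd t.
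\]
The inequality follows from superadditivity of $t^p$ on $\R_+$ if $ab\ge0$, and from convexity if $ab<0$. Let $F_n$ and $F$ be the distribution functions of $\hat\eta_n$ and $\eta$. Taking $a=F_n^{-1}(u)$ and $b=F^{-1}(u)$, and integrating over $u$, gives
\[
W_p^p(\hat\eta_n,\eta)\le p2^{p-1}\int_\R|t|^{p-1}|F_n(t)-F(t)|\dd t.
\]
Markov's inequality gives $H(t):=\min(F(t),1-F(t))\le\min(1,|t|^{-q})$. Since $nF_n(t)$ is binomial, $\mathbb E|F_n(t)-F(t)|\le\min\big(\sqrt{H(t)/n},\,2H(t)\big)$. Splitting the integral at $|t|=1$ and $|t|=n^{1/q}$, we obtain
\[
\mathbb E\,W_p^p(\hat\eta_n,\eta)\le p2^p\left(\frac{n^{-1/2}}{p}+n^{-1/2}\int_1^{n^{1/q}}t^{p-1-q/2}\dd t+\frac{2\,n^{-(q-p)/q}}{q-p}\right).
\]
The remaining integral is $O(1)$ if $q>2p$, equals $\frac1q\log n$ if $q=2p$, and is $O(n^{p/q-1/2})$ if $q<2p$, with constants depending only on $p$ and $q$. The right-hand side is therefore at most $C_{p,q}\,r_n$. \qed

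\end{document}
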